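\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wt}{\widetilde{\wbf}}
\newcommand{\et}{\widetilde{e}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Smax}{S_{\max}}
\newcommand{\Smin}{S_{\min}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Exact Mean-Square Stability Limit\\ of Long LMS Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest step size for which the least-mean-square (LMS) algorithm is mean-square stable is usually computed under the assumption that successive regressors are independent.
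For a tapped delay line this assumption is false, and the true limit has been available only for very short filters.
In this paper, we determine it for long filters with Gaussian input.
For white input of variance $\sigma^2$ and $M$ taps, the limit is $(0.7532\ldots+o(1))/(M\sigma^2)$, whereas the independence theory predicts the constant $2$.
We obtain the exact constant for every moment of order $p\geq2$ and for colored inputs with a monotone spectrum.
Without monotonicity, we show that the mean-square limit is asymptotically between $0.5/(M\Smax)$ and $2.6/(M\Smax)$, where $\Smax$ is the spectral peak.
Hence no bound of the form $\mathrm{const}/\operatorname{tr}\mathbf{R}$ is sufficient.
The proof adds exponential weights to the energy argument used in the $l_2$-stability analysis of data-selective filters, and shows that the resulting bound is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

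The least-mean-square (LMS) algorithm~\cite{WH} is the basic tool of echo cancellation, equalization, noise control and system identification~\cite{Haykin}.
Its only parameter is the step size $\mu$, and a first question about it is how large $\mu$ can be before the mean-square error diverges.

The standard answer treats the regressors as independent vectors.
For a filter with $M$ taps and white Gaussian input, it gives the limit $2/((M+2)\sigma^2)$.
For a general input correlation matrix $\mathbf R$, it gives the sufficient condition $\mu<2/(3\operatorname{tr}\mathbf R)$~\cite{HS,FW}.
However, consecutive regressors of a tapped delay line share all but one of their samples.
The general theories that allow for this dependence require a sufficiently small step size and do not locate the limit~\cite{Mazo,ME,GLW}.
Exact moment recursions were found for two taps by Florian and Feuer~\cite{FF}, and for short filters by Douglas and Pan~\cite{DP}.
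They show that the independence theory is too optimistic, but their size grows so fast that they give no information on long filters.
For long filters, an approximate wave model led Butterweck to the bound $2/(M\Smax)$~\cite{Butterweck,Haykin}.
To our knowledge, the true limit for long filters has remained open even for white Gaussian input.

Our approach comes from the robustness analysis of the data-selective Volterra normalized LMS algorithm by Sharafi and Maarefparvar~\cite{SM}, which follows~\cite{YLD} and the error-energy method of Sayed and Rupp~\cite{SR}.
In~\cite{SM}, a local energy relation valid for every input is summed into a global bound, and probability is used only to estimate how often an iteration can degrade the estimate.
This division of labor needs no independence between regressors.
For the LMS algorithm, we also have to know how much damage the degrading iterations cause.
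We measure it by summing the energy relation with exponential weights, and we compare it with the probability of the input that produces it.
For white input, this shows that the mean-square stability limit $\mu_2(M)$ satisfies
\begin{align}
\lim_{M\to\infty}M\sigma^2\mu_2(M)=0.7532\ldots. \label{eq:headline}
\end{align}
Two other ingredients have earlier sources.
The function $D(z)$ in Subsection~\ref{sub:div} appears in the transfer-function approximation of Clarkson and White~\cite{CW}, and the cost $I(\psi)$ in Section~\ref{sec:criterion} is the Gaussian large-deviation rate of Donsker and Varadhan~\cite{DV}.

Sections~\ref{sec:review} and~\ref{sec:criterion} describe the model and the stability criterion.
Section~\ref{sec:main} contains the energy bounds, the stability and divergence theorems, and the exact limit.
Section~\ref{sec:examples} evaluates the formulas, and Section~\ref{sec:conclusions} concludes.

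{\it Notation:} Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm.
We write $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ and $u_+=\max\{u,0\}$.
Logarithms are natural.

\section{A short review of the LMS algorithm}\label{sec:review}

The input is the stationary Gaussian signal
\begin{align}
x(k)=\sum_{j\geq0}h_j\xi(k-j),\qquad \sum_{j\geq0}(1+j)|h_j|<\infty, \label{eq:input}
\end{align}
where the $h_j$ are real and the $\xi(k)$ are independent standard Gaussian variables.
Its spectrum $S(\omega)=|\sum_jh_je^{-\mathrm{i}j\omega}|^2$ is continuously differentiable, with maximum $\Smax$ and minimum $\Smin$, and its variance is $\sigma^2=\av S$.
We assume throughout that $\Smin>0$.
This includes white noise and all stable and invertible ARMA signals.
For an integer $d$, let $\tau(d)=\sum_{j\geq\max\{d,0\}}|h_j|$, so that $\sum_{d\geq0}\tau(d)<\infty$.

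Fix $p\geq2$.
The regressor is $\xbf(k)=[x(k)~\cdots~x(k-M+1)]^T$, and the desired signal is $d(k)=\wbf_*^T\xbf(k)+n(k)$.
The noise is i.i.d., has zero mean, is independent of the input, and satisfies $0<\E|n(k)|^p<\infty$.
Starting from a deterministic $\wbf(0)$, the LMS algorithm computes
\begin{align}
\wbf(k+1)=\wbf(k)+\mu\big(d(k)-\wbf^T(k)\xbf(k)\big)\xbf(k).
\end{align}
Let $\Ph(j,j)=\Id$ and $\Ph(k+1,j)=(\Id-\mu\xbf(k)\xbf^T(k))\Ph(k,j)$.
The deviation $\wt(k)=\wbf_*-\wbf(k)$ is then
\begin{align}
\wt(k)=\Ph(k,0)\wt(0)-\mu\sum_{j=0}^{k-1}n(j)\Ph(k,j+1)\xbf(j). \label{eq:solution}
\end{align}

We use two classical facts~\cite{GS} about the $M\times M$ Toeplitz matrix $\mathbf T_M(\phi)$ with entries $\av{\phi\cos((i-j)\omega)}$, where the symbol $\phi$ is continuous and even.
Its eigenvalues are at least $\min\phi$, and
\begin{align}
\det\mathbf T_M(\phi)\geq\exp\big(M\av{\log\phi}\big)\qquad\text{if }\phi>0. \label{eq:szego}
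\end{align}

\section{Stability criterion}\label{sec:criterion}

A step size is called {\it $p$-stable} if $\sup_k\E\|\wt(k)\|^p<\infty$ for every $\wt(0)$.
The stability limit is
\begin{align}
\mu_p(M)=\sup\{\mu\geq0:\text{ every step size in }(0,\mu)\text{ is $p$-stable}\}.
\end{align}
Mean-square stability is the case $p=2$.

For $y>1$ and real $\theta$, define
\begin{align}
g_y(\omega)&=\frac{1+y\cos\omega}{1+2y\cos\omega+y^2},\\
g_{y,\theta}(\omega)&=\frac{g_y(\omega-\theta)+g_y(\omega+\theta)}2=-\sum_{l\geq1}(-y)^{-l}\cos(l\theta)\cos(l\omega). \label{eq:g}
\end{align}
The function $g_y$ has zero mean, decreases on $[0,\pi]$, and has maximum $1/(1+y)$.
With $f=Sg_{y,\theta}$, let
\begin{align}
V(y,\theta)=\inf_{0<\lambda<1/\max f}\frac{2p\log y-\av{\log(1-\lambda f)}}{\lambda}. \label{eq:V}
\end{align}
Our results are expressed through the two constants $c_-\leq c_+$ given by
\begin{align}
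\frac1{c_-}=\sup_{y>1,\ \theta\in\mathbb R}V(y,\theta),\qquad
\frac1{c_+}=\sup_{y>1,\ \theta\in\{0,\pi\}}V(y,\theta).
\end{align}

To interpret~\eqref{eq:V}, put $I(\psi)=\frac12\av{\psi-1-\log\psi}$.
This is the cost per sample, in log-probability, of making $\xi$ imitate a signal with spectrum $\psi$.
An input that multiplies the error by $y$ at each iteration affects the $p$th moment when its cost is at most $p\log y$.

\begin{lem}\label{lem:V}
For all $y>1$, $\theta\in\mathbb R$ and $u\in(0,1)$,
\begin{align}
2p\log y\,\max f+\av f\leq V(y,\theta)\leq\Smax\frac{2p\log y-\log(1-u)}{u(1+y)}. \label{eq:Vbounds}
\end{align}
The infimum in~\eqref{eq:V} is attained at a unique $\lambda$, which depends smoothly on $y$.
For this $\lambda$, the function $\psi=1/(1-\lambda f)$ satisfies $I(\psi)=p\log y$ and $\av{\psi f}=V(y,\theta)$.
\end{lem}

\begin{proof}
The lower bound follows from $-\log(1-s)\geq s$, and the upper bound from the choice $\lambda=u(1+y)/\Smax$.

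Let $\psi_\lambda=1/(1-\lambda f)$.
Then $2I(\psi_\lambda)=\lambda\av{\psi_\lambda f}+\av{\log(1-\lambda f)}$.
This function vanishes at $\lambda=0$ and has derivative $\lambda\av{\psi_\lambda^2f^2}>0$.
It tends to infinity as $\lambda\uparrow1/\max f$, because $f$ is Lipschitz and therefore $\av{\psi_\lambda}\to\infty$.
The quotient in~\eqref{eq:V} has derivative $2(I(\psi_\lambda)-p\log y)/\lambda^2$.
So it is minimized at the unique solution of $I(\psi_\lambda)=p\log y$, where it equals $\av{\psi_\lambda f}$.
Smoothness follows from the implicit function theorem.
\end{proof}

\section{Stability of the LMS algorithm}\label{sec:main}

We begin with relations that hold for every input.
Let $a_{kj}=\mu\xbf^T(k)\xbf(j)$.
For a noiseless trajectory $\vbf(k)=\Ph(k,0)\vbf(0)$, let $\et(k)=\xbf^T(k)\vbf(k)$.
The first identity below is the LMS form of the local relation in~\cite{SR,SM}.

\begin{lem}[Local energy relation]\label{lem:local}
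For every $k\geq0$,
\begin{align}
\|\vbf(k+1)\|^2&=\|\vbf(k)\|^2-\mu(2-a_{kk})\et^2(k), \label{eq:local}\\
\xbf^T(k)\vbf(0)&=\et(k)+\sum_{j<k}a_{kj}\et(j). \label{eq:recursion}
\end{align}
Moreover, $\|\Ph(k+1,k)\|\leq1+a_{kk}$, and $\|\Ph(k+1,k)\|\leq1$ if $a_{kk}\leq2$.
\end{lem}

\begin{proof}
Squaring $\vbf(k+1)=\vbf(k)-\mu\et(k)\xbf(k)$ gives~\eqref{eq:local}.
Multiplying $\vbf(k)=\vbf(0)-\mu\sum_{j<k}\et(j)\xbf(j)$ by $\xbf^T(k)$ gives~\eqref{eq:recursion}.
The norm bounds follow from the triangle inequality and from~\eqref{eq:local}, respectively.
\end{proof}

\begin{cor}[Global energy bounds]\label{cor:global}
Let $\eta>0$ and $\ell\geq1$.

(i) If $a_{kk}\leq2-\eta$ for $0\leq k<\ell$ and $\mu\sum_{k<\ell}\xbf(k)\xbf^T(k)\succeq\nu\Id$, then
\begin{align*}
\|\Ph(\ell,0)\|^2\leq1-\eta\nu/(1+2\ell)^2.
\end{align*}

(ii) For $y\geq1$, let $\Qbf$ be the $\ell\times\ell$ matrix with unit diagonal and off-diagonal entries $\frac12a_{kj}y^{-|k-j|}$.
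If $\Qbf\succeq\eta\Id$ and $a_{kk}\leq A$ for $0\leq k<\ell$, then
\begin{align*}
\|\Ph(\ell,0)\|\leq1+\ell Ay^\ell/\eta.
\end{align*}
\end{cor}

\begin{proof}
(i) Summing~\eqref{eq:local} gives $\eta\mu\sum_k\et^2(k)\leq\|\vbf(0)\|^2-\|\vbf(\ell)\|^2$.
Since $|a_{kj}|\leq2$, Equation~\eqref{eq:recursion} gives $\nu\|\vbf(0)\|^2\leq(1+2\ell)^2\mu\sum_k\et^2(k)$.
Combining the two proves the claim.

(ii) Let $z_k=y^{-k}\et(k)$.
Multiplying~\eqref{eq:recursion} by $y^{-2k}\et(k)$ and summing, we get
\begin{align}
\mathbf z^T\Qbf\mathbf z=\sum_{k<\ell}z_ky^{-k}\xbf^T(k)\vbf(0). \label{eq:weighted}
\end{align}
Hence $\eta\|\mathbf z\|\leq\sqrt{\ell A/\mu}\,\|\vbf(0)\|$.
Finally, $\|\vbf(\ell)-\vbf(0)\|\leq\mu y^\ell\sqrt{\ell A/\mu}\,\|\mathbf z\|$.
\end{proof}

For $y=1$, Equation~\eqref{eq:weighted} is a rearrangement of the sum of the local relations~\eqref{eq:local}.
The weights allow it to be used when $a_{kk}>2$, where the deviation can grow.

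\subsection{Stability below $c_-$}\label{sub:stab}

\begin{thm}[Stability]\label{thm:stab}
If $0<c<\min\{c_-,2/\sigma^2\}$, then $\mu_p(M)\geq c/M$ for all sufficiently large $M$.
\end{thm}

\begin{proof}
We take $\mu=c/M$ until Step 6.
Constants do not depend on $M$ unless this is stated.
Divide time into blocks $\{b\ell,\ldots,b\ell+\ell-1\}$, where $\ell$ is a constant chosen below, and write $\Ph_b=\Ph(b\ell+\ell,b\ell)$.
With $J_b=\{b\ell-M+1,\ldots,b\ell\}$, define
\begin{align*}
P_b(\omega)=\frac1M\Big|\sum_{j\in J_b}\xi(j)e^{-\mathrm{i}j\omega}\Big|^2,\qquad
r_b(l)=\av{SP_b\cos(l\omega)},\qquad s_b=r_b(0).
\end{align*}

{\it Step 1: Probability of an atypical block.}
For a continuous even $\phi<1$, Gaussian integration and~\eqref{eq:szego} give
\begin{align}
\E e^{M\av{\phi P_b}/2}=\det\mathbf T_M(1-\phi)^{-1/2}\leq e^{-M\av{\log(1-\phi)}/2}. \label{eq:mgf}
\end{align}
Choose $c'\in(c,c_-)$ and $\eta\in(0,\frac14)$ such that $c\sigma^2<2-\eta$ and $\gamma=(1-3\eta)/c-1/c'>0$.
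For each $(y,\theta)$, some $\lambda$ allowed in~\eqref{eq:V} satisfies $2p\log y-\av{\log(1-\lambda f)}\leq\lambda/c'$.
Since $g_{y,\theta}$ has zero mean and is at most $\frac12$, we have $\av f\geq-\Smax$.
Hence $\lambda\geq2p\log y/(1/c'+\Smax)$.
Markov's inequality and~\eqref{eq:mgf} with $\phi=\lambda f$ now yield
\begin{align}
\Prob\big[c\av{SP_bg_{y,\theta}}\geq1-3\eta\big]\leq y^{-qM},\qquad q=p+\frac{p\gamma}{1/c'+\Smax}>p. \label{eq:tail}
\end{align}
Taking for $\phi$ a small multiple of $S$, and then $\phi=S/(2\Smax)$, we also obtain
\begin{align}
\Prob[cs_b>2-\eta]\leq e^{-\delta_0M},\qquad \E e^{Ms_b/(4\Smax)}\leq2^{M/2}, \label{eq:tail2}
\end{align}
for some $\delta_0>0$.
These constants do not depend on $\ell$.

{\it Step 2: Effect of the window edges.}
Let $x_b(t)=\sum_{j\in J_b}h_{t-j}\xi(j)$, with $h_j=0$ for $j<0$.
Then $\sum_{t\in\mathbb Z}x_b(t)x_b(t-l)=Mr_b(l)$.
For $k$ in block $b$, we have
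\begin{align*}
x(t)1_{\{k-M<t\leq k\}}-x_b(t)=\sum_jh_{t-j}\xi(j)\big(1_{\{k-M<t\leq k\}}-1_{\{j\in J_b\}}\big).
\end{align*}
The last factor vanishes unless $|t-j|\geq d_{bj}-\ell$, where $d_{bj}$ is the distance from $j$ to $\{b\ell-M,b\ell\}$.
By the Cauchy--Schwarz inequality, the energy of the sequence above is at most $M\Delta_b$, where
\begin{align*}
\Delta_b=\frac1M\sum_j\alpha_{bj}\xi^2(j),\qquad\alpha_{bj}=\tau(0)\,\tau(d_{bj}-\ell).
\end{align*}
The row sums and column sums of $(\alpha_{bj})$ are bounded by a constant $B$ that depends only on $h$ and $\ell$.
For $k,j$ in block $b$, it follows that
\begin{align}
|a_{kj}-cr_b(k-j)|\leq c\big(2\sqrt{s_b\Delta_b}+\Delta_b\big),\qquad a_{kk}\leq2c(s_b+\Delta_b). \label{eq:edge}
\end{align}

{\it Step 3: Growth over one block.}
Fix $p<p_1<p_2<q$, and choose the following constants in order.
\begin{itemize}
\item $\beta\in(0,1)$ satisfies $2p_2\beta<(1-p_2/q)\delta_0$. We put $y_i=e^{i\beta}$.
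\item $R\geq\max\{2/c,8\Smax\}$ satisfies $1+\log(1+2cs)\leq s/(8p_2\Smax)$ for all $s>R$.
\item $\ell$ satisfies $1+\ell(cR+1)/\eta\leq e^{\beta\ell}$.
\item $\varepsilon\in(0,1/(4c))$ is so small that the first bound in~\eqref{eq:edge} is at most $\eta/(2\ell)$ whenever $s_b\leq R$ and $\Delta_b\leq2\varepsilon$.
\end{itemize}
When $s_b\leq R$, let $i_b$ be the least $i\geq1$ such that $c\av{SP_bg_{y_i,\theta}}\leq1-2\eta$ for every $\theta$.
It is bounded by a constant, because $g_{y,\theta}\leq1/(1+y)$.
Define
\begin{align*}
G_b=\begin{cases}
0&\text{if }cs_b\leq2-\eta,\\
(i_b+1)\beta&\text{if }cs_b>2-\eta\text{ and }s_b\leq R,\\
s_b/(8p_2\Smax)&\text{if }s_b>R.
\end{cases}
\end{align*}
We claim that, for a sufficiently large constant $C_0$,
\begin{align}
\log\|\Ph_b\|\leq Z_b\triangleq\ell G_b+C_0(\Delta_b-\varepsilon)_+. \label{eq:block}
\end{align}
Lemma~\ref{lem:local} and~\eqref{eq:edge} always give
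\begin{align}
\log\|\Ph_b\|\leq\ell\log(1+2cs_b)+2c\ell\Delta_b. \label{eq:crude}
\end{align}
This proves~\eqref{eq:block} when $s_b>R$ or $\Delta_b>2\varepsilon$, so suppose that neither holds.
If $G_b=0$, then $a_{kk}\leq2-\eta/2$ throughout the block, and $\|\Ph_b\|\leq1$.
Otherwise, take $y=y_{i_b}$.
By~\eqref{eq:g}, the Toeplitz matrix with unit diagonal and off-diagonal entries $\frac c2r_b(k-j)y^{-|k-j|}$ has symbol $1-c\av{SP_bg_{y,\theta+\pi}}\geq2\eta$.
It differs from $\Qbf$ by at most $\eta$ in norm, so $\Qbf\succeq\eta\Id$.
Corollary~\ref{cor:global}(ii) with $A=cR+1$ gives $\|\Ph_b\|\leq e^{(i_b+1)\beta\ell}$, as claimed.

{\it Step 4: The total growth is small.}
Consider the event that $cs_b>2-\eta$, $s_b\leq R$ and $i_b=i$.
Its probability is at most $e^{-\delta_0M}$.
If $i\geq2$, the condition defining $i_b$ fails at $y_{i-1}$.
Since $s_b\leq R$ and $g_{y_{i-1}}$ is uniformly continuous, the event in~\eqref{eq:tail} then occurs for $y_{i-1}$ and some $\theta$ in a fixed finite set.
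So, for every $i\geq1$, the probability is also at most $Ce^{-qM(i-1)\beta}$, with $C\geq1$ a constant.
A weighted geometric mean of the two bounds is
\begin{align*}
C\exp\big(-p_2M(i-1)\beta-(1-p_2/q)\delta_0M\big).
\end{align*}
By the choice of $\beta$, this event contributes an exponentially small amount to $\E e^{p_2MG_b}$.
On $\{s_b>R\}$ we have $p_2G_b\leq s_b/(4\Smax)-1$, so by~\eqref{eq:tail2} that event contributes at most $e^{-M}2^{M/2}$.
Thus $\E e^{p_2MG_b}\leq1+e^{-\delta M}$ for some $\delta>0$ and all large $M$.

Split the blocks into residue classes modulo $m=\lceil M/\ell\rceil$.
Within a class the windows $J_b$ are disjoint, so the $G_b$ are independent.
H\"older's inequality over the $m$ classes gives
\begin{align}
\E\exp\Big(t\ell\sum_{b=0}^{N-1}G_b\Big)\leq(1+e^{-\delta M})^N\qquad\text{if }0\leq t\ell m\leq p_2M. \label{eq:sumG}
\end{align}

Next, let $Y_j=(B\xi^2(j)/M-\varepsilon)_+$.
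Then $(\Delta_b-\varepsilon)_+\leq\sum_j\alpha_{bj}Y_j/B$.
Hence $\sum_{b=0}^{N-1}(\Delta_b-\varepsilon)_+\leq\sum_ju_jY_j$, where $0\leq u_j\leq1$ and $\sum_ju_j\leq N$.
For fixed $t>0$ and large $M$, we have $\E e^{tY_j}\leq1+\E[e^{\xi^2/4};\xi^2>\varepsilon M/B]\leq1+e^{-\delta M}$, after decreasing $\delta$.
Independence and Jensen's inequality give
\begin{align}
\E\exp\Big(t\sum_{b=0}^{N-1}(\Delta_b-\varepsilon)_+\Big)\leq(1+e^{-\delta M})^N. \label{eq:sumD}
\end{align}

{\it Step 5: Contraction.}
Group the blocks into frames of $M^2$ blocks.
The first $M^2$ input samples of a frame form $M$ nonoverlapping regressors, which we place in the columns of a square matrix $\mathbf X$.
For frame $i$, let $\chi_i$ be the indicator of the event $\mathbf X\mathbf X^T\succeq\Smin\Id/(4M^3)$.

In distribution, $x$ is the sum of white Gaussian noise of variance $\Smin$ and an independent signal.
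Conditionally on that signal, the $\chi_i$ are independent.
Also, each column of $\mathbf X$ is within distance $\sqrt{\Smin}/(2M)$ of the span of the others with probability at most $1/(2M)$.
The least singular value of $\mathbf X$ is at least $M^{-1/2}$ times the least of these distances.
So $\chi_i=1$ with conditional probability at least $\frac12$, and
\begin{align}
\E\exp\Big(-t\sum_{i=0}^{N-1}\chi_i\Big)\leq\Big(\frac{1+e^{-t}}2\Big)^N\leq e^{-Nt/4},\qquad0\leq t\leq1. \label{eq:sumchi}
\end{align}

Put $\kappa=M^{-9}$ and $\zeta=\min\{\beta\ell,C_0\varepsilon\}$.
If the $Z_b$ of frame $i$ sum to less than $\zeta$, then all its blocks have $G_b=0$ and $\Delta_b\leq2\varepsilon$.
Hence $a_{kk}\leq2-\eta/2$ throughout the frame.
For large $M$, Lemma~\ref{lem:local} and Corollary~\ref{cor:global}(i) then bound the norm of its transition matrix by $e^{-\kappa\chi_i}$.
Using~\eqref{eq:block} on the other frames, we obtain
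\begin{align}
\log\|\Ph(N\ell M^2,0)\|\leq U_N\triangleq\Big(1+\frac\kappa\zeta\Big)\sum_{b=0}^{NM^2-1}Z_b-\kappa\sum_{i=0}^{N-1}\chi_i. \label{eq:U}
\end{align}
Choose $q_1\in(1,p_2/p_1)$, and define $q_2$ by $1/q_1+2/q_2=1$.
Apply H\"older's inequality with exponents $q_1,q_2,q_2$ to the three sums that occur in $U_N$.
For large $M$, the bounds~\eqref{eq:sumG}--\eqref{eq:sumchi} apply and give
\begin{align}
\E e^{p_1U_N}\leq\exp\big(NM^2e^{-\delta M}-Np_1\kappa/4\big)\leq e^{-N\kappa/4}. \label{eq:decay}
\end{align}

{\it Step 6: Conclusion for all $\mu\leq c/M$.}
Let $\mu=\vartheta c/M$ with $0<\vartheta\leq1$, and keep the same $Z_b$ and $\chi_i$.
The $a_{kj}$ are multiplied by $\vartheta$, and $\Qbf$ becomes $\vartheta\Qbf+(1-\vartheta)\Id$, so~\eqref{eq:block} still holds.
If $Z_b<\zeta$, then $\|\Ph_b\|\leq1$.
If $Z_b\geq\zeta$, then~\eqref{eq:crude} with $\vartheta c$ in place of $c$ gives $\log\|\Ph_b\|\leq2\vartheta c\ell(s_b+\Delta_b)\leq C_1\vartheta Z_b$ for a constant $C_1$.
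The contraction given by Corollary~\ref{cor:global}(i) is at least a constant times $\vartheta M^{-8}$.
Therefore, with $\vartheta'=\min\{1,C_1\vartheta\}$, inequality~\eqref{eq:U} holds with $\vartheta'U_N$ on its right-hand side, for all $M$ above a threshold that does not depend on $\vartheta$.

By~\eqref{eq:decay} and Jensen's inequality, $\E\|\Ph(N\ell M^2,0)\|^{p_1}\leq e^{-N\vartheta'\kappa/4}$.
For fixed $M$, a regressor and the transition matrix of an incomplete frame have finite moments of all orders.
Since $p_1>p$, H\"older's inequality and stationarity show that $\E\|\Ph(k,0)\|^p$ decays exponentially in $k$, and $\E\|\Ph(k,j+1)\xbf(j)\|^p$ decays exponentially in $k-j$.
Minkowski's inequality applied to~\eqref{eq:solution} completes the proof.
\end{proof}

\subsection{Divergence above $c_+$}\label{sub:div}

We now construct a set of inputs on which the error grows faster than the probability of the set decays.
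The following lemma shows that small fluctuations of the $a_{kj}$ cannot cancel a growing mode.

\begin{lem}\label{lem:growth}
Let $(b_l)_{l\geq1}$ be real and bounded, and let $y_1>1$.
Suppose that $D(z)=1+\sum_{l\geq1}b_lz^{-l}$ has a real zero $z_0$ with $|z_0|>y_1$, and no zero with $|z|=y_1$.
Then there is $\eta_0>0$ with the following property.
If a real array satisfies $|a_{kj}|\leq A$ and
\begin{align}
\sup_{j\geq0}\sum_{l\geq1}|a_{j+l,j}-b_l|\,y_1^{-l}\leq\eta_0, \label{eq:perturb}
\end{align}
then the solution of $e(k)+\sum_{0\leq j<k}a_{kj}e(j)=1_{\{k=0\}}$ satisfies
\begin{align*}
\sum_{k=0}^K|e(k)|\geq\frac{y_1-1}{3A}\,y_1^K\qquad\text{for all }K\geq0.
\end{align*}
\end{lem}

\begin{proof}
On sequences $(u_j)_{j\geq0}$ with norm $\sup_jy_1^j|u_j|$, define
\begin{align*}
(\mathcal Tu)_j=u_j+\sum_{l\geq1}b_lu_{j+l},\qquad(\mathcal Eu)_j=\sum_{l\geq1}(a_{j+l,j}-b_l)u_{j+l}.
\end{align*}
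By Wiener's lemma, the reciprocal of a nonvanishing absolutely convergent Fourier series is absolutely convergent.
Applied to $D(y_1e^{\mathrm i\theta})$, it shows that $\mathcal T$ is invertible on two-sided sequences with the same norm.
Since $(\mathcal Tu)_j$ involves only indices $\geq j$, extending by zero, inverting and restricting gives a bounded right inverse $\mathcal R$ on one-sided sequences.

Take $\eta_0=1/(3\|\mathcal R\|)$.
The sequence $u^0_j=z_0^{-j}$ has norm one and satisfies $\mathcal Tu^0=0$.
Hence $u=(1+\mathcal{RE})^{-1}u^0$ satisfies $(\mathcal T+\mathcal E)u=0$ and is within distance $\frac12$ of $u^0$.
In particular, $u_0\geq\frac12$ and $|u_k|\leq\frac32y_1^{-k}$.
Multiplying the $k$th equation for $e$ by $u_k$ and summing over $k\leq K$, we get
\begin{align*}
\frac12\leq u_0=-\sum_{j\leq K}e(j)\sum_{k>K}a_{kj}u_k\leq\frac{3Ay_1^{-K}}{2(y_1-1)}\sum_{j\leq K}|e(j)|,
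\end{align*}
which is the claim.
\end{proof}

\begin{thm}[Divergence]\label{thm:div}
Let $c>c_+$ and $\mu=c/M$.
There is $\delta>0$ such that, for all sufficiently large $M$ and every $\wt(0)$, we have $\E\|\wt(K)\|^p\geq e^{\delta K}$ for all sufficiently large $K$.
\end{thm}

\begin{proof}
Choose $y>1$ and $\theta\in\{0,\pi\}$ with $cV(y,\theta)>1$, and take $\psi$ from Lemma~\ref{lem:V}.
Put $\psi_l=\av{\psi\cos(l\omega)}$ and
\begin{align*}
b_l=c\av{S\psi\cos(l\omega)}=c\sum_{i,i'}h_ih_{i'}\psi_{l-i+i'}.
\end{align*}
By~\eqref{eq:g}, $D(-y\cos\theta)=1-cV(y,\theta)<0$.
Since $D(\infty)=1$, there is a real zero $z_0$ with $|z_0|>y$.
The zeros of $D$ in $|z|>1$ are isolated, so Lemma~\ref{lem:growth} applies for some $y_1\in(y,|z_0|)$.
Let $3\delta=p\log(y_1/y)$.

We choose a large $L$, a small $\varepsilon\in(0,\frac12)$, a large $m$ and a large $M$, in this order.
Call a segment of $m$ consecutive samples of $\xi$ {\it good} if all of them have modulus at most $m^{1/4}$ and
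\begin{align*}
\Big|\frac1m\sum_t\xi(t)\xi(t-l)-\psi_l\Big|\leq\varepsilon,\qquad0\leq l\leq2L,
\end{align*}
where the sum is over pairs inside the segment.
Under the stationary Gaussian law with spectrum $\psi$, a segment is good with probability $1-o(1)$ as $m\to\infty$, by the ergodic theorem and the Gaussian tail bound.
By~\eqref{eq:szego}, the relative entropy of this law with respect to the true law of the segment is
\begin{align*}
\tfrac12\big(m\av\psi-m-\log\det\mathbf T_m(\psi)\big)\leq mI(\psi)=mp\log y.
\end{align*}
The data-processing inequality gives $(1-o(1))\log(1/\Prob[\text{good}])\leq mp\log y+\log2$.
So $\Prob[\text{good}]\geq e^{-m(p\log y+\delta)}$ for large $m$.

Cut the times $t\geq-2M$ into segments of length $m$.
Let $\Omega_K$ be the event that every segment meeting $[-2M,K]$ is good and that
\begin{align}
\sum_{j<-2M}\tau(-M-j)|\xi(j)|\leq\varepsilon. \label{eq:past}
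\end{align}
The mean of this sum tends to zero as $M\to\infty$.
By independence, $\Prob[\Omega_K]\geq C_M^{-1}e^{-K(p\log y+\delta)}$, where $C_M$ denotes a positive constant that does not depend on $K$.

We verify~\eqref{eq:perturb} on $\Omega_K$.
Let $\boldsymbol\xi(t)=[\xi(t)~\cdots~\xi(t-M+1)]^T$, with samples before time $-2M$ replaced by zero.
Then $\|\boldsymbol\xi(t)\|^2\leq M(\psi_0+1)$ for all $t\leq K$.
For $-L\leq t,t'\leq K$ with $|t-t'|\leq2L$, we have
\begin{align*}
\Big|\frac1M\boldsymbol\xi^T(t)\boldsymbol\xi(t')-\psi_{t-t'}\Big|\leq\varepsilon+O(Lm^{-1/2})+O(m^{3/2}/M)\leq2\varepsilon.
\end{align*}
The two error terms come from pairs that straddle two segments and from incomplete segments.
For $0\leq k\leq K$, condition~\eqref{eq:past} gives $\|\xbf(k)-\sum_ih_i\boldsymbol\xi(k-i)\|\leq\varepsilon\sqrt M$.
Consequently, for $0\leq j\leq k\leq K$, we have $|a_{kj}|\leq A$, and
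\begin{align*}
|a_{kj}-b_{k-j}|=O(\varepsilon+\tau(L))\qquad\text{if }k-j\leq L.
\end{align*}
Here $A\geq\sup_l|b_l|$ and the implied constant depend only on $c$, $h$ and $\psi$.
Replace $a_{kj}$ by $b_{k-j}$ for $k>K$, which does not change $e(0),\ldots,e(K)$.
The left-hand side of~\eqref{eq:perturb} is then $O(\varepsilon+\tau(L)+y_1^{-L})$, which is below $\eta_0$ for suitable $L$ and $\varepsilon$.

The sequence in Lemma~\ref{lem:growth} is the response to a unit noise impulse at time zero.
That is, $e(0)=1$ and $e(k)=-\mu\xbf^T(k)\Ph(k,1)\xbf(0)$ for $1\leq k\leq K$.
So on $\Omega_K$, for large $K$, some $k\leq K$ satisfies $\|\Ph(k,1)\xbf(0)\|\geq y_1^K/(C_MK)$.
It follows that
\begin{align}
\max_{1\leq k\leq K}\E\|\Ph(k,1)\xbf(0)\|^p\geq\frac{e^{2\delta K}}{C_MK^{p+1}}. \label{eq:impulse}
\end{align}
Finally, subtract from~\eqref{eq:solution} its conditional mean given the input, which multiplies the $p$th moment by at most $2^p$.
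Jensen's inequality, conditionally on the input and on $n(K-k)$, and stationarity then give
\begin{align*}
\E\|\wt(K)\|^p\geq2^{-p}\mu^p\,\E|n(0)|^p\;\E\|\Ph(k,1)\xbf(0)\|^p,\qquad1\leq k\leq K.
\end{align*}
Together with~\eqref{eq:impulse}, this proves the theorem.
\end{proof}

\subsection{The exact limit}\label{sub:exact}

The two theorems meet when the spectrum is monotone.
This covers white, AR(1), MA(1) and ARMA(1,1) inputs.

\begin{thm}[Exact stability limit]\label{thm:exact}
If $S$ is nonincreasing on $[0,\pi]$, then
\begin{align}
\lim_{M\to\infty}M\mu_p(M)=\frac1{\sup_{y>1}V(y,0)}<\frac{0.9}{\Smax}. \label{eq:exact}
\end{align}
If $S$ is nondecreasing, the same holds with $V(y,\pi)$.
\end{thm}

\begin{proof}
The substitution $\omega\mapsto\pi-\omega$ reduces the second case to the first.
A value of $\lambda$ is allowed in $V(y,0)$ when $\lambda\Smax<1+y$, and it is then allowed in every $V(y,\theta)$.
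The function $F(s,g)=-\log(1-\lambda sg)$ is convex in $g$, and its mixed derivative is $\lambda/(1-\lambda sg)^2>0$.
Lorentz's rearrangement inequality~\cite{Lorentz} states that, when the mixed derivative is nonnegative, the integral of $F$ over two functions with given distributions is largest when they are similarly ordered.
Since $S$ and $g_y$ are similarly ordered,
\begin{align*}
\av{F(S,g_{y,\theta})}\leq\frac12\sum_\pm\av{F(S,g_y(\cdot\pm\theta))}\leq\av{F(S,g_y)}.
\end{align*}
Thus $V(y,\theta)\leq V(y,0)$, and $c_-=c_+$.

Chebyshev's integral inequality gives $\av{Sg_y}\geq\av S\av{g_y}=0$.
By~\eqref{eq:Vbounds}, $V(3.6,0)\geq4\Smax\log(3.6)/4.6>\Smax/0.9$.
This is the inequality in~\eqref{eq:exact}, and it implies $c_-<2/\sigma^2$.
Theorems~\ref{thm:stab} and~\ref{thm:div} now give the limit.
\end{proof}

\begin{cor}[White input]\label{cor:white}
Let $S\equiv\sigma^2$ and $t=\sqrt{p/(p+1)}$.
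The equation
\begin{align}
\log\frac{1-2t\rho+t^2}{\rho^{2p}(1-t\rho)^2}=\frac{2p(1-\rho^2)}{1-t\rho} \label{eq:rho}
\end{align}
has a unique solution $\rho\in(0,1)$, and
\begin{align}
\lim_{M\to\infty}M\sigma^2\mu_p(M)=\frac{t(1-t\rho)}{p\rho(1-2t\rho+t^2)}. \label{eq:white}
\end{align}
\end{cor}

\begin{proof}
By scaling, assume $\sigma^2=1$.
For the moment, let $t\in(0,1)$ be a free variable, and put
\begin{align*}
\rho=\frac1y,\qquad W=1-2t\rho+t^2,\qquad\lambda=\frac{2t(1-\rho^2)}{\rho W}.
\end{align*}
As $t$ runs from $0$ to $1$, $\lambda$ increases from $0$ to $1+y$.
Direct expansion gives
\begin{align*}
1-\lambda g_y(\omega)=\frac{|1-t\rho-(t-\rho)e^{\mathrm i\omega}|^2}{W|1+\rho e^{\mathrm i\omega}|^2}.
\end{align*}
Since $|t-\rho|<1-t\rho$, the mean of its logarithm is $\log((1-t\rho)^2/W)$.
So the quotient in~\eqref{eq:V} is $H/\lambda$, where $H(\rho,t)$ is the left-hand side of~\eqref{eq:rho}.

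By~\eqref{eq:Vbounds}, $V(y,0)\to0$ as $y\to\infty$, and $\limsup_{y\downarrow1}V(y,0)\leq\frac12$, while $V(3.6,0)>1$.
The supremum over $y$ is therefore attained.
By Lemma~\ref{lem:V}, it is attained at a stationary point of $H/\lambda$ in $(\rho,t)$.
We compute
\begin{align*}
\partial_tH&=\frac{2t(1-\rho^2)}{W(1-t\rho)},&\partial_t\log\lambda&=\frac{1-t^2}{tW},\\
\partial_\rho H&=-\frac{2p}\rho+\frac{2t^2(t-\rho)}{W(1-t\rho)},&\partial_\rho\log\lambda&=-\frac{(1-t\rho)^2+(t-\rho)^2}{\rho(1-\rho^2)W}.
\end{align*}
Stationarity in $t$ gives $H=2t^2(1-\rho^2)/((1-t^2)(1-t\rho))$.
Substituting this into $\partial_\rho H=H\,\partial_\rho\log\lambda$ gives $p=t^2/(1-t^2)$.
These two relations yield~\eqref{eq:rho}, and $\lambda/H$ is the right-hand side of~\eqref{eq:white}.

It remains to prove uniqueness.
Note that $t>0.8$.
On $(0,\frac12]$, the left-hand side of~\eqref{eq:rho} decreases from $+\infty$ and the right-hand side increases.
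On $[\frac12,1)$, we use $\log s\leq s-1$ for $s=W/(1-t\rho)^2$, together with $-2\log\rho\leq1/\rho-\rho$.
The left-hand side minus the right-hand side is then at most
\begin{align*}
\frac{p(1-\rho^2)(1-\rho)\big(1-(t^2+2t)\rho\big)}{\rho(1-t\rho)^2}<0.
\end{align*}
Hence there is exactly one solution.
\end{proof}

\begin{cor}[General spectrum]\label{cor:general}
For every input satisfying the assumptions of Section~\ref{sec:review},
\begin{align}
0.5\leq\liminf_{M\to\infty}M\Smax\mu_2(M)\leq\limsup_{M\to\infty}M\Smax\mu_2(M)\leq2.6.
\end{align}
\end{cor}

\begin{proof}
Take $p=2$ and $u=0.8$ in~\eqref{eq:Vbounds}.
Since $4\log y+\log5\leq1.6(1+y)$, we get $V\leq2\Smax$.
As $\sigma^2\leq\Smax$, Theorem~\ref{thm:stab} gives the lower bound.

For the upper bound, take $y=2$.
For one of $\theta\in\{0,\pi\}$, the value of $g_{2,\theta}$ at the spectral peak is at least $g_2(\pi/2)=\frac15$.
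Because $g_2$ is the derivative of $\arg(1+e^{\mathrm i\omega}/2)$, its negative part has mean $\arcsin(\frac12)/\pi=\frac16$.
So~\eqref{eq:Vbounds} gives $V(2,\theta)\geq(\frac45\log2-\frac16)\Smax>\Smax/2.6$, and Theorem~\ref{thm:div} applies.
\end{proof}

\subsection{Effect of data selection}

The loss relative to the independence theory is due entirely to the rare iterations in which~\eqref{eq:local} allows the deviation to grow.

\begin{cor}\label{cor:ds}
Suppose that the update is skipped whenever $\mu\|\xbf(k)\|^2>2$.
If $0<c<2/\sigma^2$, then $\mu=c/M$ is $p$-stable for this algorithm for all sufficiently large $M$.
\end{cor}

\begin{proof}
Every transition matrix now has norm at most one.
In the proof of Theorem~\ref{thm:stab}, take any $p<p_1<p_2$, $R=2/c$, $\ell=1$, $\beta=\delta_0/(2p_2)$ and $G_b=\beta1_{\{cs_b>2-\eta\}}$.
Then~\eqref{eq:block} is trivial, and~\eqref{eq:sumG} follows from~\eqref{eq:tail2} alone.
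No update is skipped in a frame whose $Z_b$ sum to less than $\zeta$.
So Step 5 and the last paragraph of Step 6 apply as before.
\end{proof}

\section{Numerical examples}\label{sec:examples}

The numbers in this section are evaluations of the formulas above.

For white input and $p=2$, Corollary~\ref{cor:white} gives $t\approx0.81650$ and $\rho\approx0.35399$, and hence the constant in~\eqref{eq:headline}.
The independence theory and the bound $2/(M\Smax)$ both overestimate the limit by a factor of about $2.66$.
The conservative rule $\mu<2/(3\operatorname{tr}\mathbf R)$ is valid for long filters with white input, since $2/3<0.7532$.
For $p=4$, the constant is about $0.409$.

For the input $x(k)=0.95x(k-1)+\xi(k)$ used in~\cite{SM}, we have $\Smax=39\sigma^2$.
By Theorem~\ref{thm:exact} and Corollary~\ref{cor:general}, $\mu_2(M)\operatorname{tr}\mathbf R$ converges to a number between $0.012$ and $0.024$, far below $2/3$.
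This number tends to zero as the pole approaches one.
So no bound $\mu<\mathrm{const}/\operatorname{tr}\mathbf R$ guarantees mean-square stability for all Gaussian inputs.

The proof also identifies inputs that cause the divergence.
At the mean-square limit for white input, they are bursts that imitate an ARMA(1,1) signal with pole $0.65$, zero $-0.35$ and power $5.9\sigma^2$.
During such a burst the error grows by a factor $1/\rho\approx2.8$ per iteration.
A burst that fills the delay line has probability exponentially small in $M$, so an average over a moderate number of simulated runs of a long filter will not reveal the divergence.
Nascimento and Sayed~\cite{NS} described this kind of difference between mean-square behavior and typical behavior.

\section{Conclusions}\label{sec:conclusions}

We have determined the moment stability limit of long LMS filters without the independence assumption, for Gaussian inputs of the form~\eqref{eq:input} with a positive monotone spectrum.
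An exponentially weighted energy relation bounds the growth of the deviation on every input, and a change of the input spectrum attains this bound.
For white input, the mean-square limit is asymptotically $0.7532\ldots/(M\sigma^2)$.
For spectra that are not monotone, we have located the mean-square limit within a universal factor and shown that it is governed by the spectral peak; we have not proved that $c_-=c_+$ in that case.
All the results are asymptotic in $M$, and we have not estimated the rate of convergence.

\end{document}
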